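# Bayesian Network Induction with a Linear Number of Information Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grow-Shrink algorithm of Margaritis and Thrun recovers a Bayesian network on $n$ variables with $O(n^2+nb^22^b)$ independence tests, where $b$ is the size of the largest Markov blanket. The quadratic term is unavoidable when each test compares two variables. We consider a stronger test, which reports the conditional mutual information of two sets of variables. For faithful, fully observed discrete networks and correct answers, we give a deterministic algorithm that uses $O(n2^b/b)$ such tests. For bounded blankets this is linear in $n$, which no algorithm can achieve with yes/no answers. We prove a matching lower bound, valid for randomized algorithms, when the number of values of a variable may depend on $b$. If each test must compare two single variables, the optimal count becomes $\Theta(n^2+n2^b/b)$. These bounds concern the number of tests, not the number of samples.

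**Keywords:** Bayesian networks, Markov blanket, mutual information, query complexity, coin weighing.

## 1 Introduction

Many systems have a large number of variables, each of which interacts directly with only a few others. A Bayesian network describes such a system with a number of edges proportional to the number of variables. It is natural to ask whether the number of tests needed to find the network can be equally small.

Margaritis and Thrun [MT99] showed how to exploit this locality. Their Grow-Shrink (GS) algorithm finds the Markov blankets and then searches inside them, using $O(n^2+nb^22^b)$ tests. Mokhtarian et al. [MAGK21] improved this to $O(n^2+nd^22^d)$, where $d\le b$ is the largest in-degree. They also proved a lower bound of $\Omega(n^2+nd2^d)$. Little room therefore remains while a test compares two variables and returns one bit.

That bit is usually obtained by thresholding a statistic, such as conditional mutual information. In this paper we keep the statistic. An **information test** names disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$ and returns the number $I(\mathbf X;\mathbf Y\mid\mathbf Z)$. It is **pairwise** if $\mathbf X$ and $\mathbf Y$ are single variables. This oracle is stronger than the one in [MT99].

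**Theorem 1.** Let a distribution on $n$ finite-valued variables be faithful to a directed acyclic graph (DAG) with largest blanket size $b\ge1$ and largest in-degree $d$. Without knowing $b$ or $d$, one can deterministically find a Markov equivalent DAG within any one of the following budgets:

- **(a)** $\dfrac{2^{b+1}}{b+1}\,n+O(nb^2)=O(n2^b/b)$ information tests;
- **(b)** $O(nd^2\log n+n2^d)$ information tests;
- **(c)** $\binom n2+O(n\min\{2^d,\,2^b/b\})$ pairwise information tests.

In each case the remaining work is $2^dn^{O(1)}$ arithmetic operations and comparisons.

**Theorem 2.** Let $1\le b<n$. Suppose a randomized algorithm makes at most $t$ information tests. Suppose it succeeds with probability at least $3/4$ on every distribution that is faithful to a DAG with blankets of size at most $b$, and whose variables have at most $b+2^{b-1}$ bits each. Then
$$t\ge\frac{n2^b}{36(b+1)}.$$

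Both the sets and the numerical answers are needed for a linear bound. The table gives the worst-case counts in terms of $b$. Its lower bounds are proved in Section 6.

| Test compares | Answer | Number of tests |
|---|---|---|
| two variables | yes/no | $O(n^2+nb^22^b)$ [MT99], and $\Omega(n^2+nb2^b)$ |
| two sets | yes/no | $\Omega(n\log n+nb2^b)$ |
| two variables | value | $\Theta(n^2+n2^b/b)$ |
| two sets | value | $\Theta(n2^b/b)$ |

Section 3 finds all blankets with $O(nb^2)$ tests, and Section 4 turns them into a network. Section 5 shows that, under a local margin assumption, approximate answers suffice.

## 2 Preliminaries

Capitals denote variables and bold capitals denote sets. The set of all variables is $\mathbf V$, and all of them are observed. We write $\mathbf S+X$ and $\mathbf S-X$ for adding and removing one element. Entropy $H$ is measured in bits.

A distribution is *faithful* to a DAG $G$ if $I(\mathbf X;\mathbf Y\mid\mathbf Z)=0$ exactly when $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G$ [Pea88]. Two DAGs are *equivalent* if they have the same d-separations. A set is *ancestral* if it contains the parents of all its members.

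The *moral graph* $M$ of $G$ joins two nodes if they are adjacent in $G$ or have a common child. The blanket $\mathbf B(X)$ is the set of neighbors of $X$ in $M$, so $M$ has maximum degree $b$. A set is *stable* if it contains no edge of $M$.

We use three standard facts.

- **(F1)** $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the subgraph induced by the smallest ancestral set containing $\mathbf X\cup\mathbf Y\cup\mathbf Z$ [LDLL90]. In particular, separation in $M$ implies d-separation.
- **(F2)** An edge $X\to Y$ is *covered* if $\mathrm{pa}(Y)=\mathrm{pa}(X)+X$. Reversing a covered edge gives an equivalent DAG [Chi95].
- **(F3)** Both probabilistic independence and d-separation obey the semigraphoid rules [Pea88]. In each, the statements about two single variables, given arbitrary sets, therefore determine all statements.

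For disjoint sets define
$$J(\mathbf X,\mathbf Y)=I\big(\mathbf X;\mathbf Y\mid\mathbf V\setminus(\mathbf X\cup\mathbf Y)\big).$$
This is one information test. By (F1) and faithfulness,
$$J(\mathbf X,\mathbf Y)>0\iff M\text{ has an edge between }\mathbf X\text{ and }\mathbf Y.\tag{1}$$

Given $X$ and a list of $s$ disjoint sets not containing $X$, we can find those that meet $\mathbf B(X)$ by *bisection*. We test $X$ against their union and, if the answer is positive, recurse on both halves of the list. If $r$ of the sets meet $\mathbf B(X)$, this takes at most $1+2r\lceil\log_2s\rceil$ tests.

## 3 The Color-and-Weigh Markov Blanket Algorithm

Bisection finds $M$ at a cost of $O(\log n)$ tests per edge. To remove the logarithm, one answer must reveal many bits about the graph. The difficulty is that $J(\mathbf X,\mathbf Y)$ is in general not a sum over edges, because edges in the same connected component of $M[\mathbf X\cup\mathbf Y]$ interact.

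We therefore divide the unknown graph into induced matchings, on which $J$ is additive. This can be done before any edge has been located. We then recover each matching with the following form of coin weighing, proved in Appendix A.

**Lemma 1.** Let $m\ge2$. Let $w_1,\dots,w_m\ge w>0$ be known real numbers, and let $z\in\{0,1\}^m$ be unknown. In polynomial time one can choose $O(m/\log m)$ sets $S\subseteq\{1,\dots,m\}$ and recover $z$ from the sums $\sum_{i\in S}w_iz_i$. Recovery still succeeds if each sum has an error of less than $w/(128m)$.

The algorithm is as follows.

1. **[Color]** Process the variables one at a time. Put $X$ in the first existing *class* $\mathbf K$ with $J(X,\mathbf K)=0$. If there is none, open a new class for $X$.

2. **[Split Classes]** For each ordered pair of distinct classes $(\mathbf K,\mathbf L)$, partition $\mathbf K$ into *$(\mathbf K,\mathbf L)$-cells*. To do so, process the variables $X\in\mathbf K$ one at a time, and put $X$ in the first existing cell $\mathbf C$ with
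$$I\big(X;\mathbf C\mid\mathbf V\setminus(\mathbf L\cup\mathbf C\cup\{X\})\big)=0.\tag{2}$$
If there is none, open a new cell for $X$.

3. **[Find Matched Nodes]** For each ordered pair $(\mathbf K,\mathbf L)$ and each $X\in\mathbf K$, find by bisection the $(\mathbf L,\mathbf K)$-cells $\mathbf C'$ that meet $\mathbf B(X)$. Record the values $J(X,\mathbf C')$.

4. **[Weigh]** For each unordered pair of classes $\mathbf K,\mathbf L$, each $(\mathbf K,\mathbf L)$-cell $\mathbf C$ and each $(\mathbf L,\mathbf K)$-cell $\mathbf C'$, do the following.
   - Let $\mathbf P\subseteq\mathbf C$ and $\mathbf Q\subseteq\mathbf C'$ be the nodes that have a neighbor in the other cell. Put $m=|\mathbf P|$.
   - If $m=0$, go to the next pair of cells. If $m=1$, output the single edge and go to the next pair.
   - Label the members of $\mathbf Q$ with distinct strings of $\lceil\log_2m\rceil$ bits. Let $\mathbf Q_j$ contain those whose $j$th bit is 1.
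   - For each $j$, apply Lemma 1 to $\mathbf P$, with weights $w_X=J(X,\mathbf C')$. Use $J(\mathbf S,\mathbf Q_j)$ as the sum for $\mathbf S\subseteq\mathbf P$.
   - Join each $X\in\mathbf P$ to the node whose label consists of the bits recovered for $X$.

### Proof of correctness

By (1), every class is stable. The next lemma explains the test in step 2.

**Lemma 2.** Let $\mathbf K,\mathbf L$ be disjoint stable sets, let $\mathbf C\subseteq\mathbf K$, and let $X\in\mathbf K\setminus\mathbf C$. Then (2) holds if and only if no node of $\mathbf L$ is adjacent in $M$ both to $X$ and to a member of $\mathbf C$.

*Proof.* Let $\mathbf Z$ be the conditioning set in (2). If there is no such node, the component of $X$ in $M-\mathbf Z$ consists of $X$ and its neighbors in $\mathbf L$. It misses $\mathbf C$, so (2) follows from (F1).

Conversely, let $Y\in\mathbf L$ be adjacent in $M$ to $X$ and to $X'\in\mathbf C$. In $G$, the nodes $X$ and $Y$ are joined by an edge or by a path $X\to W\leftarrow Y$. In the second case $W$ has a neighbor in each of the stable sets $\mathbf K$ and $\mathbf L$. It belongs to neither, so $W\in\mathbf Z$. The same holds for $Y$ and $X'$.

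The nodes $X,X'$ have no common child, because $\mathbf K$ is stable. Hence the two connections do not use the same node $W$, and together they form a path from $X$ to $X'$. For the same reason $Y$ is not a collider on this path. Since $Y\notin\mathbf Z$, the path is open given $\mathbf Z$. By faithfulness, (2) fails. ∎

Thus no node of $\mathbf L$ has two neighbors in one $(\mathbf K,\mathbf L)$-cell, and likewise with $\mathbf K$ and $\mathbf L$ exchanged. The edges between the two cells in step 4 therefore form a perfect matching of $\mathbf P$ with $\mathbf Q$. Step 3 identifies both sets.

**Lemma 3.** Let $\mathbf X,\mathbf Y$ be disjoint stable sets such that the edges of $M$ between them form a matching $F$. Then
$$J(\mathbf X,\mathbf Y)=\sum_{XY\in F}J(X,Y).$$

*Proof.* Put $h(\mathbf U)=H(\mathbf U\mid\mathbf V\setminus\mathbf U)$. For disjoint sets the chain rule gives
$$J(\mathbf U,\mathbf U')=h(\mathbf U\cup\mathbf U')-h(\mathbf U)-h(\mathbf U').\tag{3}$$
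By (1) and (3), $h(\mathbf U)$ is the sum of $h$ over the connected components of $M[\mathbf U]$. Apply this to $\mathbf X\cup\mathbf Y$, to $\mathbf X$ and to $\mathbf Y$, and substitute in (3). Unmatched nodes cancel. Each edge $XY$ contributes $h(\{X,Y\})-h(X)-h(Y)=J(X,Y)$. ∎

In step 4, let $\mu(X)$ be the partner of $X\in\mathbf P$. Lemma 3 gives $w_X=J(X,\mu(X))>0$ and
$$J(\mathbf S,\mathbf Q_j)=\sum_{X\in\mathbf S}w_X\,\mathbb 1[\mu(X)\in\mathbf Q_j].$$
So Lemma 1 returns the $j$th bit of the label of $\mu(X)$, for every $X\in\mathbf P$. Each edge of $M$ belongs to exactly one of the matchings, and the output is $M$.

### Timing Analysis

In step 1, each class that rejects $X$ contains a neighbor of $X$. There are thus at most $b+1$ classes, and at most $b+1$ tests per variable.

In step 2, each cell that rejects $X$ contains a node that shares a neighbor in $\mathbf L$ with $X$. There are at most $(b-1)|\mathbf B(X)\cap\mathbf L|$ such nodes. Each partition therefore has at most $b^2$ cells. Summed over $\mathbf L$, the variable $X$ costs at most $b+b(b-1)=b^2$ tests.

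Step 3 then costs $O(b\log(b+1))$ tests per variable.

In step 4, a matching with $m\ge2$ edges costs $\lceil\log_2m\rceil\cdot O(m/\log m)=O(m)$ tests. The matchings partition the edges of $M$, so this step costs $O(nb)$.

The total is $O(nb^2)$ tests, and the other work is polynomial in $n$.

### Discussion

Steps 1 to 3 make their decisions only by comparing answers with zero. The values are used in step 4, where a test on a matching of size $m$ yields on the order of $\log m$ bits on average. The edge weights need not be equal, distinct or generic.

## 4 The Clique-Table Algorithm for Bayesian Net Induction

We recover the network from $M$ by removing one node at a time, following the recursive approach of [MAGK21]. The saving comes from linear relations among the answers. A set of $k$ variables has $\binom k2 2^{k-2}$ pairwise tests, but fewer than $2^k$ of them determine the rest.

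Fix an ordering of $\mathbf V$. For $\mathbf U=\{U_1<\dots<U_k\}$ with $k\ge2$, define the *table entry*
$$\tau(\mathbf U)=I(U_{k-1};U_k\mid U_1,\dots,U_{k-2}).$$
For any set put $T(\mathbf U)=\sum_{U\in\mathbf U}H(U)-H(\mathbf U)$. The chain rule and the definition of mutual information give
$$T(\mathbf U)=\sum_{i<j}\tau(\{U_1,\dots,U_i,U_j\}),\tag{4}$$
$$I(U;W\mid\mathbf S)=T(\mathbf S+U+W)+T(\mathbf S)-T(\mathbf S+U)-T(\mathbf S+W).\tag{5}$$
Hence the entries for the subsets of a set determine every pairwise test within that set. Entries are stored, so each is requested at most once.

The algorithm maintains a set $\mathbf A$ of remaining nodes and a graph $M_{\mathbf A}$ on it, with neighborhoods $\mathbf B_{\mathbf A}(X)$. Call $X$ *terminal* if the following two conditions hold.

- The set $\mathbf K=\mathbf B_{\mathbf A}(X)+X$ is a clique of $M_{\mathbf A}$.
- $I(U;W\mid\mathbf S)>0$ for all distinct $U,W\in\mathbf K$ and all $\mathbf S\subseteq\mathbf K-U-W$ such that $X\in\mathbf S+U+W$.

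The steps are:

1. **[Compute the Moral Graph]** Find $M$. Set $\mathbf A=\mathbf V$ and $M_{\mathbf A}=M$.

2. **[Find a Terminal Node]** Scan $\mathbf A$ in order of increasing $|\mathbf B_{\mathbf A}(X)|$. Skip $X$ if $\mathbf B_{\mathbf A}(X)+X$ is not a clique. Otherwise obtain the entries for the subsets of this clique, and decide from (4) and (5) whether $X$ is terminal. Stop at the first terminal node $X$.

3. **[Assign Parents]** Record $\mathbf B_{\mathbf A}(X)$ as the parent set of $X$.

4. **[Remove the Node]** Form $M_{\mathbf A-X}$ from $M_{\mathbf A}$ by deleting $X$, and deleting each edge $UW$ inside $\mathbf B_{\mathbf A}(X)$ for which $I(U;W\mid\mathbf B_{\mathbf A}(U)-W-X)=0$. Replace $\mathbf A$ by $\mathbf A-X$. Return to step 2 if nodes remain.

### Proof of correctness

We show that at the start of every round there is a DAG $G'$, obtained from $G$ by covered reversals, with these properties:

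- $\mathbf A$ is ancestral in $G'$;
- every removed node has its recorded parents in $G'$;
- $M_{\mathbf A}$ is the moral graph of $G'[\mathbf A]$.

Initially $G'=G$. While these properties hold, the marginal distribution on $\mathbf A$ is faithful to $G'[\mathbf A]$.

*Every sink of $G'[\mathbf A]$ is terminal.* The blanket of a sink $X$ is its parent set, which forms a clique with $X$. No set separates $X$ from a parent. No set containing $X$ separates two of its parents. Thus step 2 always finds a node.

*Every terminal node can be made a sink.* Let $X$ be terminal. We first show that every $Y\in\mathbf B_{\mathbf A}(X)$ is adjacent to $X$ in $G'$. Suppose some $Y$ is not. By acyclicity, no common child of $X$ and $Y$ is an ancestor of either. So $X$ and $Y$ are nonadjacent in the moral graph of their smallest ancestral set. Let $\mathbf S$ be the set of neighbors of $X$ in that graph. Then $\mathbf S\subseteq\mathbf B_{\mathbf A}(X)-Y$, and (F1) gives $I(X;Y\mid\mathbf S)=0$. This contradicts terminality.

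Now suppose $X$ has children in $\mathbf A$, and let $C$ be the first of them in a topological order. Any other parent of $C$ lies in $\mathbf B_{\mathbf A}(X)$, so it is adjacent to $X$. By the choice of $C$, it is a parent of $X$. Hence $\mathrm{pa}(C)\subseteq\mathrm{pa}(X)+X$.

If a parent $U$ of $X$ were not a parent of $C$, then $I(U;C\mid\mathrm{pa}(C))=0$, because $U$ is not a descendant of $C$. This statement lies within $\mathbf B_{\mathbf A}(X)+X$ and conditions on $X$, again contradicting terminality. Therefore $X\to C$ is covered, and by (F2) we may reverse it.

The reversal keeps $\mathbf A$ ancestral and changes no parent set outside $\mathbf A$. It also preserves the moral graph of $G'[\mathbf A]$, which is determined by the marginal distribution as in (1). The node $X$ is still terminal and has one child fewer. Repeating the argument makes it a sink of $G'[\mathbf A]$, with parent set $\mathbf B_{\mathbf A}(X)$. Then $\mathbf A-X$ is ancestral.

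*Step 4 is correct.* Apart from the edges at $X$, deleting the sink $X$ can remove only moral edges between its parents $U,W$. The conditioning set in step 4 contains all remaining neighbors of $U$ other than $W$. If the edge $UW$ disappears, this set separates $U$ from $W$, and the answer is zero. If the edge remains, then $U,W$ are adjacent or have a common child in the conditioning set, and the answer is positive.

When $\mathbf A$ is empty, the recorded DAG is $G'$, which is equivalent to $G$.

### Timing Analysis

Every requested entry is indexed by a clique of $M$, because $M_{\mathbf A}$ is a subgraph of $M$. Charge a clique of size $j+1$ equally to its members. As in [Woo07], the number of entries is then at most
$$n\sum_{j=0}^b\binom bj\frac1{j+1}<\frac{2^{b+1}}{b+1}\,n.$$

There is also a bound in terms of $d$. A covered reversal exchanges two in-degrees, so $G'$ has largest in-degree $d$. A sink is terminal and has at most $d$ neighbors. Step 2 therefore examines only nodes with at most $d$ neighbors. Neighborhoods only shrink, so all entries requested for one node are subsets of a single set of size at most $d+1$. This gives at most $n2^{d+1}$ entries.

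Step 4 uses at most $\binom d2$ tests per round. Steps 2 to 4 thus use at most
$$n\min\Big\{2^{d+1},\ \frac{2^{b+1}}{b+1}\Big\}+n\binom d2\tag{6}$$
tests, all pairwise, and $2^dn^{O(1)}$ other operations.

It remains to choose how step 1 finds $M$.

- For part (a) of Theorem 1, use Section 3.
- For part (b), bisect $\mathbf V-X$ for every $X$. Since $M$ has at most $n\binom{d+1}2$ edges, this takes $O(nd^2\log n)$ tests.
- For part (c), request $J(X,Y)$ for every pair, as in the total conditioning method of [PE08].

Adding (6) proves Theorem 1. ∎

### Discussion

Once $M$ is known, every test compares two variables and involves at most $b+1$ variables in all. The reduction of the exponential term from $nb^22^b$ to $n2^b/b$ therefore needs only the values of small tests of the kind GS already performs.

## 5 A Version for Inexact Answers

The algorithms do not depend on infinite precision.

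**Proposition 3.** In the setting of Theorem 1, suppose we know a number $\gamma>0$ such that $I(X;Y\mid\mathbf Z)$ is either zero or at least $\gamma$ whenever $X,Y$ are at distance at most two in $M$. Then Theorem 1 holds even if every answer has an arbitrary error of at most $\eta=\gamma/(200n^2)$.

*Proof.* Replace each comparison with zero by a comparison with $\gamma/2$. We first check that every positive quantity so compared is at least $\gamma$.

- If $J(X,\mathbf C)>0$, then $\mathbf C$ contains a neighbor $Y$ of $X$. The chain rule gives $J(X,\mathbf C)\ge J(X,Y)\ge\gamma$.
- If the quantity in (2) is positive, some $X'\in\mathbf C$ shares a neighbor in $\mathbf L$ with $X$. By the chain rule, the quantity is at least $I(X;X'\mid\mathbf V\setminus(\mathbf L+X+X'))$. This is positive by Lemma 2, and hence at least $\gamma$.
- The comparisons in steps 2 and 4 of Section 4 concern pairs adjacent in $M$.

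A value computed from (4) and (5) has error at most $4\binom n2\eta<\gamma/2$. All comparisons are therefore correct.

In the weighing step, apply Lemma 1 with the measured weights $\tilde w_X$, which are at least $\gamma/2$. Each answer is within $(m+1)\eta\le n\eta$ of $\sum_{X\in\mathbf S}\tilde w_Xz_X$. Since $m\le n/2$, we have $n\eta<(\gamma/2)/(128m)$. Lemma 1 therefore recovers every bit. ∎

## 6 Lower Bounds

For Theorem 2 we build a family of faithful distributions with many free parameters. Every test is an affine function of the parameters, and the network changes when any one of them vanishes.

### The distributions

Form $\lfloor n/(b+1)\rfloor$ disjoint *blocks* of $b+1$ variables. Any remaining variables are independent fair bits. In each block $\mathbf K$, distinguish two variables $X$ and $Y$. A variable in the block is the tuple of bits it receives from the sources below. All sources are mutually independent.

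- For each pair in $\mathbf K$ other than $\{X,Y\}$, one source gives the same fair bit to both members.
- For each $\mathbf S\subseteq\mathbf K-X-Y$, there is one source with a parameter $\lambda_{\mathbf K,\mathbf S}\in[0,1]$. It gives independent fair bits to $X$ and to the members of $\mathbf S$. It gives $Y$ the sum modulo 2 of these bits and of an independent noise bit of entropy $1-\lambda_{\mathbf K,\mathbf S}$. It gives every other member of $\mathbf K$ a copy of the bit of $X$.

Each variable receives at most $b+2^{b-1}$ bits. The number of parameters is
$$N_0=\Big\lfloor\frac n{b+1}\Big\rfloor2^{b-1}\ \ge\ \frac{n2^b}{4(b+1)}.$$

Apart from copies, a source of the second kind distributes $|\mathbf S|+2$ bits. Every proper subset of these bits is uniform, and all of them together have entropy $|\mathbf S|+2-\lambda_{\mathbf K,\mathbf S}$. Entropy adds over independent sources. Hence every joint entropy, and every information test, is an affine function of the parameters.

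Consider the contribution of this source to $I(X;Y\mid\mathbf Z)$.

- If $\mathbf Z\cap\mathbf K\not\subseteq\mathbf S$, the conditioning reveals the bit of $X$, and the contribution is zero.
- If $\mathbf Z\cap\mathbf K\subsetneq\mathbf S$, the bits involved are uniform, and the contribution is zero.
- If $\mathbf Z\cap\mathbf K=\mathbf S$, the contribution is $\lambda_{\mathbf K,\mathbf S}$.

No source of the first kind reaches both $X$ and $Y$. Therefore
$$I(X;Y\mid\mathbf Z)=\lambda_{\mathbf K,\,\mathbf Z\cap\mathbf K}.$$
Any other pair within a block has conditional mutual information at least 1, because of its shared bit. Two variables that share no block are independent given any set.

By (F3), we obtain two conclusions.

- If all parameters are positive, the distribution is faithful to a DAG $G_0$ that is complete on each block and has no other edges.
- If $\lambda_{\mathbf K,\mathbf S}$ is the only zero parameter, the distribution is faithful to the following DAG. Order $\mathbf K$ as $\mathbf S,X,Y$, followed by its other members. Include all forward edges except $X\to Y$, and leave the other blocks complete. Here $\mathbf Z$ d-separates $X$ from $Y$ exactly when $\mathbf Z\cap\mathbf K=\mathbf S$.

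All these DAGs have blankets of size at most $b$, and those of the second kind are not equivalent to $G_0$.

### Proof of Theorem 2

We use the following inequality, proved in Appendix B.

**Lemma 4.** Let $Q=[0,1]^N$. Let $R\subseteq\mathbb R^N$ be a Borel set that is invariant under translation by a linear subspace of dimension $k\ge1$. Then
$$k\,\mathrm{vol}_N(R\cap Q)\le\sum_\Phi\mathrm{vol}_{N-1}(R\cap\Phi),$$
where $\Phi$ ranges over the $2N$ facets of $Q$.

At least one test is always needed, which settles the case $N_0=1$. Otherwise let $N=\lfloor N_0/2\rfloor$, and arrange the parameters in $N$ pairs. For $\theta\in Q$, give the $i$th pair the values $\theta_i$ and $1-\theta_i$. Give an unpaired parameter the value $1/2$.

In the interior of $Q$, the correct output is equivalent to $G_0$. In the relative interior of a facet, exactly one parameter vanishes, so the correct output is not equivalent to $G_0$. Say that the algorithm *accepts* when its output is equivalent to $G_0$. As usual, its decision rules are assumed Borel measurable.

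We may assume $t<N$. Fix the algorithm's random choices, and consider a sequence $\sigma$ of at most $t$ tests. The answers to $\sigma$ are an affine function of $\theta$ of rank at most $t$. Whether the algorithm asks exactly $\sigma$ and then accepts depends only on these answers. The points where it does so therefore form a set $R_\sigma\cap Q$, where $R_\sigma$ is invariant under a subspace of dimension $N-t$.

There are finitely many sequences $\sigma$, and the sets $R_\sigma\cap Q$ are disjoint. Sum Lemma 4 over $\sigma$ and average over the random choices. The acceptance probability is at least $3/4$ in the interior of $Q$, and at most $1/4$ almost everywhere on each facet. Thus
$$\tfrac34(N-t)\le\tfrac14\cdot2N.$$
It follows that $t\ge N/3\ge N_0/9\ge n2^b/(36(b+1))$. ∎

### Weaker tests

The other lower bounds in the table follow from standard arguments; compare [MAGK21, ZSU24]. Suppose an input has $r$ inequivalent alternatives, and each test distinguishes it from at most one of them. An algorithm with success probability $3/4$ must, on that input, ask a distinguishing test for each alternative with probability at least $1/2$. It therefore needs at least $r/2$ tests.

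*Pairwise tests.* Compare $n$ independent fair bits with the $\binom n2$ alternatives in which one pair is correlated. Only tests of that pair have a different value. This gives $\Omega(n^2)$. Together with Theorem 2, it shows that Theorem 1(c) is optimal in terms of $n$ and $b$.

*Yes/no tests of sets.* Compare $G_0$ with the alternatives above, now allowing any distinguished pair in a block. There are $\lfloor n/(b+1)\rfloor\binom{b+1}2 2^{b-1}=\Omega(nb2^b)$ alternatives. A test of $\mathbf X$ against $\mathbf Y$ given $\mathbf Z$ can distinguish one of them from $G_0$ only if exactly one block meets both $\mathbf X$ and $\mathbf Y$. The intersections of the three sets with that block then determine the alternative. This gives $\Omega(nb2^b)$.

Finally, there are at least $\lfloor n/2\rfloor!$ inequivalent networks whose edges form a matching. With its random choices fixed, an algorithm that receives at most $t$ binary answers has at most $2^t$ outputs. Hence $2^t\ge\frac34\lfloor n/2\rfloor!$, and $t=\Omega(n\log n)$.

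## 7 Discussion and Related Work

The division into a blanket phase and a local phase is due to [MT99]. The closest later work is MARVEL [MAGK21]. From it we take recursive removal, the scan by blanket size, and the local update of blankets. Theorem 1(c) replaces its term $nd^22^d$ by $n2^d$, which is below the lower bound for yes/no answers. Parts (a) and (b) also remove its quadratic term.

Franquesa Monés, Zhang and Uhler [FZU26] use $n^{O(s)}$ yes/no tests, where $s$ is the size of the largest undirected clique of the essential graph. That bound can be smaller than ours on networks with large in-degree and small $s$. On bounded blankets it is subject to the lower bounds of Section 6.

Mutual information has long been used for structure learning [CL68, CBL97], in algorithms that evaluate it for every pair. Lugosi et al. [LTVZ21] obtain near-linear query bounds for undirected Gaussian models of small treewidth and degree, using covariance entries. We know of no earlier linear bound for all Bayesian networks with bounded blankets.

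Coin weighing with $O(m/\log m)$ sums goes back to Lindström [Lin65] and to Cantor and Mills [CM66]. Appendix A adapts Lindström's Möbius-function construction [Lin71] to known real weights. Coin weighing has been used to reconstruct graphs from additive queries [GK00, Cho13], and partitions from rank queries [CL24]. Those results do not apply directly, since information is not additive over edges. The new step in Section 3 is to obtain additivity with a linear number of tests on an unknown graph. The proof of Theorem 2 is in the spirit of Rabin's bound for verifying simultaneous positivity [Rab72]. Its main ingredient is a realization of that problem by faithful distributions.

Our results have two limitations. First, they assume accurate answers. The tests of Section 3 involve nearly all the variables, and estimating them from contingency tables may take exponentially many samples. We make no claim of improved sample complexity. Second, the distributions in Theorem 2 have alphabets that grow with $b$, and they need not be strictly positive. We have not determined the optimal dependence on $b$ for binary variables.

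## 8 Conclusion

For faithful, fully observed discrete networks with unrestricted alphabets, the number of information tests needed to recover the structure is $\Theta(n2^b/b)$. For fixed $b$ this is linear in $n$, and both set-valued tests and numerical answers are necessary to attain it. For bounded in-degree with unbounded blankets, our bound is $O(n\log n)$. We leave open whether that logarithm can also be removed.

## Appendix A: Weighing with Known Real Weights

We prove Lemma 1. Let $\ell$ be the least positive integer with $\ell2^{4\ell-1}\ge m$, and put $\nu=4\ell$. We use $2^\nu$ sums. If $\ell=1$, this number is 16 and $m\le8$. Otherwise minimality gives $2^\nu<32m/(\ell-1)$, while $m\le2^{5\ell}$. In both cases $2^\nu=O(m/\log m)$ and $2^\nu\le32m$.

**Groups.** At least $2^{\nu-1}$ subsets of $\{1,\dots,\nu\}$ have size at least $2\ell$. Assign to each index $i$ such a subset $a(i)$, using each subset at most $\ell$ times. Indices with the same subset form a group.

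**Multipliers.** Within a group, number the indices $1,2,\dots$. Choose positive integers $c_1,c_2,\dots$ in turn, so that $c_jw_j$ is at distance at least $w/2$ from every number
$$\sum_{i<j}\delta_ic_iw_i,\qquad\delta_i\in\{-1,0,1\}.$$
There are at most $3^{j-1}$ such numbers. Each forbids at most one integer, because $w_j\ge w$, and the number zero forbids only zero. We can therefore take $c_j\le3^{j-1}$.

The sums $\sum c_iw_i$ over two different subsets of a group now differ by at least $w/2$. This follows by considering the last index at which the subsets differ.

**Sums.** The set $a(i)$ has $2^{|a(i)|-1}\ge2^{2\ell-1}\ge c_i$ subsets $q$ for which $|a(i)\setminus q|$ is even. Let $\mathcal F_i$ be a family of exactly $c_i$ of them. For every $q\subseteq\{1,\dots,\nu\}$, put $g_i(q)=\mathbb 1[q\cap a(i)\in\mathcal F_i]$ and request
$$f(q)=\sum_ig_i(q)\,w_iz_i.$$

**Decoding.** Define $\Delta_ag=\sum_{q\subseteq a}(-1)^{|a\setminus q|}g(q)$. By construction, $\Delta_{a(i)}g_i=c_i$. If $a\not\subseteq a(i)$, then $g_i$ does not depend on some element of $a$. The terms then cancel in pairs, and $\Delta_ag_i=0$. Hence
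$$\Delta_af=\sum_{i:\,a(i)=a}c_iw_iz_i+\sum_{i:\,a(i)\supsetneq a}(\Delta_ag_i)\,w_iz_i.$$

Process the groups in order of decreasing $|a|$. The second sum is then already known. Subtracting it gives the first sum, which identifies the bits of the group.

If each requested sum has error less than $w/(128m)$, then $\Delta_af$ has error less than $w/4$. Choosing the nearest of the at most $2^\ell$ candidate sums still gives the exact bits, so errors do not propagate between groups. All enumerations have size polynomial in $m$. ∎

## Appendix B: The Volume Inequality

We prove Lemma 4. Let $L$ be the subspace and $\Pi$ the orthogonal projection onto it. For a facet $\Phi$ of $Q$ with unit normal $e$, put $\alpha_\Phi=\|\Pi e\|$. For $u\in L^\perp$, put $F_u=Q\cap(u+L)$.

Suppose $F_u$ has positive $k$-dimensional volume. Each of its facets has the form $F_u\cap\Phi$ with $\alpha_\Phi>0$. Within $u+L$, any point of $F_u$ is at distance at most $1/\alpha_\Phi$ from the hyperplane of that facet. Dividing $F_u$ into pyramids with a common apex gives
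$$k\,\mathrm{vol}_k(F_u)\le\sum_{\Phi:\,\alpha_\Phi>0}\frac{\mathrm{vol}_{k-1}(F_u\cap\Phi)}{\alpha_\Phi}.$$
This also holds when $F_u$ has volume zero.

Integrate over $u\in R\cap L^\perp$. Since $R$ is invariant under $L$, the left side becomes $k\,\mathrm{vol}_N(R\cap Q)$.

For a term on the right, consider the orthogonal projection of $e^\perp$ onto $L^\perp$. Its kernel is $L\cap e^\perp$. In the orthogonal complement of that kernel, it is a projection between two hyperplanes with unit normals $e$ and $\Pi e/\alpha_\Phi$. It therefore scales volume by $\langle e,\Pi e\rangle/\alpha_\Phi=\alpha_\Phi$. By Fubini's theorem, the term for $\Phi$ integrates to $\mathrm{vol}_{N-1}(R\cap\Phi)$. ∎
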